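# A short proof of almost sure rates for kernel density estimates of linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bryk and Mielniczuk on the almost sure rate of a kernel density estimate for a one-sided linear process. The kernel is bounded and integrable, the innovations have finite variance and a Lipschitz density, and the bandwidths satisfy $b_n\to0$ and $nb_n/\log n\to\infty$. For absolutely summable coefficients, the centred estimate is $\mathcal O((\log n/nb_n)^{1/2})$ a.s. For coefficients regularly varying with index in $(-1,-1/2)$, the term $\sigma_n(\log n)^{1/2}/n$ is added, where $\sigma_n^2$ is the variance of the sum of $n$ observations. Under the usual second-order conditions the bias is $\mathcal O(b_n^2)$. The proof applies one elementary exponential inequality to one martingale and controls the random term of that inequality by a strong law. It needs no maximal inequality and no moment of order above two. For Lipschitz kernels the rates are uniform on compact intervals.

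**Keywords:** Kernel density estimators; Linear process; Long- and short-range dependence; Self-normalized martingales; Rates of convergence

## 1. Introduction

Consider observations $X_1,\dots,X_n$ from a stationary sequence with marginal density $f$, and the estimate

$$\hat f_n(x)=\frac1n\sum_{t=1}^nK_{b_n}(x-X_t),\qquad K_b(u)=b^{-1}K(u/b),$$

where the kernel $K$ integrates to 1 and may change sign. We work with the linear process

$$X_t=\sum_{i=0}^\infty c_i\eta_{t-i},\qquad c_0=1,\quad \sum_{i=0}^\infty c_i^2<\infty. \tag{1}$$

The innovations $\eta_i$ are i.i.d. with mean 0, finite variance $\sigma^2$ and density $f_1$, so that $f(x)=\mathbb Ef_1(x-(X_1-\eta_1))$. Set $c_i=0$ for $i<0$ and $\sigma_n^2=\operatorname{Var}(X_1+\dots+X_n)$. We treat short-range dependence (SRD) and long-range dependence (LRD) in the following sense:

- **SRD:** $\sum_i|c_i|<\infty$.
- **LRD:** $c_i=L(i)i^{-\beta}$ for $i\ge1$, with $1/2<\beta<1$ and $L$ slowly varying at infinity.

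The main result of Bryk and Mielniczuk [1, Theorem 3] gives almost sure rates for $\hat f_n(x)-f(x)$ in both cases. Their proof, which builds on the projection method of refs [2–4], splits the centred estimate into a martingale and a sum of conditional expectations. Freedman's inequality handles the martingale. In the second part, a Taylor expansion removes the bandwidth and leaves the partial sums of a fixed stationary sequence. These are bounded in $\mathcal L^p$ by Burkholder's inequality, and Móricz's maximal inequality along a dyadic subsequence then gives the almost sure bound. This route assumes $\mathbb E|\eta_1|^p<\infty$ for some $p>2$. Wu [5] also uses this splitting, with moment and maximal inequalities, for empirical distribution functions. For kernel estimates of more general causal processes, see ref. [6].

In this article, the whole centred estimate is treated as a single martingale. An exponential inequality bounds it, with summable exceptional probabilities, in terms of a weighted sum $Q_n$ of squared innovations. The variable $Q_n$ has nonnegative summands and depends on neither the kernel, the bandwidth nor $x$. Its almost sure order follows from the ergodic theorem or the strong law of large numbers. The whole second half of the earlier argument is thus avoided, as is the condition $p>2$.

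The ingredients have earlier sources. Lemma 1 is a crude form of the inequalities of Dzhaparidze and van Zanten [7] and of Fan, Grama and Liu [8, Lemma 4.1]; see also Bercu and Touati [9]. The bound on projections in Lemma 2 is standard, and appears in the proof of Lemma 1 of ref. [1]. Dedecker and Fan [10] base deviation inequalities on dominating a martingale difference by a function of the current innovation. Kuzborskij and Szepesvári [11] obtain concentration with a random variance term for functions of independent variables. Our contribution is the combination of such an inequality with a strong law for $Q_n$, which we have not seen used for this problem. All three lemmas are proved below.

## 2. Projection method

Let $\mathcal F_k=\sigma(\dots,\eta_{k-1},\eta_k)$ and $\mathcal P_kZ=\mathbb E(Z|\mathcal F_k)-\mathbb E(Z|\mathcal F_{k-1})$. If $Z$ is integrable, then $\mathbb E(Z|\mathcal F_m)\to\mathbb EZ$ a.s. as $m\to-\infty$, by reverse martingale convergence and Kolmogorov's zero–one law. We apply this to

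$$S_n(x)=n\bigl(\hat f_n(x)-\mathbb E\hat f_n(x)\bigr).$$

Write $h(y)=K_{b_n}(x-y)$. Since $\mathcal P_kh(X_t)=0$ for $t<k$, we obtain

$$S_n(x)=\sum_{k\le n}D_k,\qquad D_k=\mathcal P_kS_n(x)=U_k+V_k, \tag{2}$$

where

$$U_k=I\{k\ge1\}\,\mathcal P_kh(X_k),\qquad V_k=\sum_{t=\max(1,k+1)}^n\mathcal P_kh(X_t).$$

The dependence of these variables on $n$ and $x$ is suppressed. The term $U_k$ is the effect of $\eta_k$ on the current observation, and $V_k$ is its effect on later ones. To measure the latter, put

$$d_{n,k}=\sum_{t=\max(1,k+1)}^n|c_{t-k}|,\qquad \xi_k=|\eta_k|+\sigma,\qquad Q_n=\sum_{k\le n}d_{n,k}^2\,\xi_k^2. \tag{3}$$

The $\xi_k$ are i.i.d., with $\xi_k\ge\sigma>0$ and $\mathbb E\xi_k^2\le4\sigma^2$.

## 3. Rates of almost sure convergence of kernel density estimates

We use the following conditions.

- **(A1)** $f_1$ is bounded and Lipschitz continuous with constant $A$.
- **(A2)** $K$ is bounded and integrable.
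- **(A3)** $b_n\to0$ and $nb_n/\log n\to\infty$.
- **(A4)** $K$ is symmetric, $\int v^2|K(v)|\,dv<\infty$, and $f_1$ has a bounded second derivative.

The constant in an almost sure $\mathcal O$-bound may be random.

**THEOREM 1** *Assume (A1)–(A3) and fix $x\in\mathbb R$.*

*(a) In the SRD case,*

$$|\hat f_n(x)-\mathbb E\hat f_n(x)|=\mathcal O\left(\Bigl(\frac{\log n}{nb_n}\Bigr)^{1/2}\right)\quad\text{a.s.}$$

*(b) In the LRD case,*

$$|\hat f_n(x)-\mathbb E\hat f_n(x)|=\mathcal O\left(\Bigl(\frac{\log n}{nb_n}\Bigr)^{1/2}+\frac{\sigma_n(\log n)^{1/2}}{n}\right)\quad\text{a.s.}$$

*If (A4) also holds, then $\sup_x|\mathbb E\hat f_n(x)-f(x)|=\mathcal O(b_n^2)$. Hence (a) and (b) hold for $|\hat f_n(x)-f(x)|$ with $b_n^2$ added to the rates.*

The last assertion is Theorem 3 of ref. [1], without the moment of order $p>2$. Two of our conditions are absent from the statement printed there: boundedness of $K$ and of $f_1''$. The proof in ref. [1] uses the first explicitly, in the bound $B=2\sup K/b_n$. It also takes the bias to be $\mathcal O(b_n^2)$, which is our only use of the second.

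Examples 1 and 2 at the end of Section 4 show that the printed statement is false if either condition is simply omitted. Moreover, (a) and (b) do not involve (A4). For bounded kernels they therefore reduce the conclusion of [1, Theorem 3] to the deterministic bound on the bias, and give that conclusion whenever it is true.

Uniform rates need little further work.

**THEOREM 2** *Assume (A1)–(A3), let $K$ be Lipschitz continuous, and let $J$ be a compact interval.*

*(a) The almost sure bounds of Theorem 1(a) and (b) hold for $\sup_{x\in J}|\hat f_n(x)-\mathbb E\hat f_n(x)|$.*

*(b) In the LRD case, if $f_1$ has a bounded second derivative, this supremum is also $\mathcal O_P((\log n/nb_n)^{1/2}+\sigma_n/n)$.*

Together with the bias bound under (A4), this gives the rates of [1, Theorem 4]. In the SRD case they now hold almost surely rather than in probability.

## 4. Proofs

Theorem 1 rests on three lemmas. The first is the exponential inequality, the second bounds the terms of equation (2), and the third gives the order of $Q_n$.

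**LEMMA 1** *Let $D_k=U_k+V_k$, $k\le n$, be martingale differences with respect to $(\mathcal F_k)$, with $U_k$ and $V_k$ adapted, and let $\sum_{k\le n}D_k$ converge a.s. to $S$. Suppose that $\lambda|U_k|\le1/2$ for some $\lambda>0$ and all $k$, and that $\mathbb E(D_k^2|\mathcal F_{k-1})\le v_k$ for constants $v_k$ with finite sum $v$. Then, for $y>0$,*

$$P\Bigl(\lambda|S|>4\lambda^2\sum_{k\le n}V_k^2+\lambda^2v+y\Bigr)\le2e^{-y}.$$

**LEMMA 2** *Assume (A1) and (A2), and put $C_1=A\int|K|$ and $C_2=\sup f_1\int K^2$. The terms of equation (2) satisfy*

$$|U_k|\le\frac{2\sup|K|}{b_n},\qquad \mathbb E(U_k^2|\mathcal F_{k-1})\le\frac{C_2}{b_n},\qquad |V_k|\le C_1d_{n,k}\,\xi_k .$$

**LEMMA 3** *Let $s_n^2=n$ in the SRD case and $s_n^2=\sigma_n^2$ in the LRD case. Then $Q_n=\mathcal O(s_n^2)$ a.s., and $\sum_kd_{n,k}^2=\mathcal O(s_n^2)$.*

*Proof of Theorem 1* Put $w_n=n/b_n+s_n^2$ and $\lambda=(\log n/w_n)^{1/2}$. By Lemma 2 and (A3), for large $n$,

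$$\lambda|U_k|\le2\sup|K|\Bigl(\frac{\log n}{nb_n}\Bigr)^{1/2}\le\frac12 .$$

Since $\xi_k$ is independent of $\mathcal F_{k-1}$, Lemma 2 also gives $\sum_kV_k^2\le C_1^2Q_n$ and

$$\mathbb E(D_k^2|\mathcal F_{k-1})\le v_k:=2C_2b_n^{-1}I\{k\ge1\}+8C_1^2\sigma^2d_{n,k}^2 .$$

By Lemma 3, $\sum_{k\le n}v_k\le Cw_n$ for a constant $C$. Lemma 1 with $y=5\log n$ yields

$$P\left(\frac{|S_n(x)|}{(w_n\log n)^{1/2}}>4C_1^2\frac{Q_n}{w_n}+C+5\right)\le\frac2{n^5} \tag{4}$$

for $n\ge n_0$, where neither $C$ nor $n_0$ depends on $x$. By Lemma 3, $Q_n/w_n$ is a.s. bounded. The Borel–Cantelli lemma therefore gives $S_n(x)=\mathcal O((w_n\log n)^{1/2})$ a.s. Dividing by $n$ proves (b). It also proves (a), where $s_n^2=n\le n/b_n$ for large $n$.

Now assume (A4). The second difference $f_1(z+u)+f_1(z-u)-2f_1(z)$ is at most $u^2\sup|f_1''|$ in absolute value. The same is true of $f$, which is a mixture of translates of $f_1$. By symmetry of $K$,

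$$\mathbb E\hat f_n(x)-f(x)=\frac12\int K(v)\bigl(f(x+b_nv)+f(x-b_nv)-2f(x)\bigr)\,dv=\mathcal O(b_n^2)$$

uniformly in $x$. ∎

*Proof of Lemma 1* For $|u|\le1/2$, real $w$ and $z=u+w$, we have

$$\exp(z-4w^2)\le1+z+z^2. \tag{5}$$

If $z\le1$, this follows from $e^z\le1+z+z^2$. If $z>1$, then $w>1/2$, so $z\le2w\le4w^2$ and the left-hand side is at most 1.

Taking $u=\lambda U_k$ and $w=\lambda V_k$ in equation (5), we get

$$\mathbb E\bigl(\exp(\lambda D_k-4\lambda^2V_k^2)\,\big|\,\mathcal F_{k-1}\bigr)\le1+\lambda^2v_k\le e^{\lambda^2v_k}.$$

Apply this successively for $k=n,n-1,\dots,m$, and let $m\to-\infty$. Fatou's lemma gives

$$\mathbb E\exp\Bigl(\lambda S-4\lambda^2\sum_{k\le n}V_k^2\Bigr)\le e^{\lambda^2v}.$$

The same holds for $-S$, and Markov's inequality finishes the proof. ∎

*Proof of Lemma 2* The first bound holds because $|h|\le\sup|K|/b_n$. The conditional density of $X_k$ given $\mathcal F_{k-1}$ is a translate of $f_1$. Hence

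$$\mathbb E(U_k^2|\mathcal F_{k-1})\le\mathbb E(h^2(X_k)|\mathcal F_{k-1})\le\sup f_1\int h^2=C_2/b_n.$$

For $t>k$, write $X_t=Y+c_{t-k}\eta_k+R+\eta_t$, where $Y$ is $\mathcal F_{k-1}$-measurable and $R=\sum_{k<j<t}c_{t-j}\eta_j$. The function

$$G(y)=\mathbb Eh(y+R+\eta_t)=\int K(v)\,\mathbb Ef_1(x-b_nv-y-R)\,dv$$

is Lipschitz with constant $C_1$. By independence, $\mathbb E(h(X_t)|\mathcal F_k)=G(Y+c_{t-k}\eta_k)$, so

$$|\mathcal P_kh(X_t)|=\left|\int\bigl(G(Y+c_{t-k}\eta_k)-G(Y+c_{t-k}s)\bigr)f_1(s)\,ds\right|\le C_1|c_{t-k}|\,\xi_k .$$

Summing over $t$ gives the third bound. ∎

*Proof of Lemma 3* Since $\sigma^2\sum_kd_{n,k}^2\le Q_n$ and the left-hand side is not random, the second assertion follows from the first.

*SRD case.* Let $a=\sum_i|c_i|$. As $d_{n,k}\le a$, we have $d_{n,k}^2\le a\sum_{t=1}^n|c_{t-k}|$. Thus

$$Q_n\le a\sum_{t=1}^nZ_t,\qquad Z_t=\sum_{i\ge0}|c_i|\,\xi_{t-i}^2 .$$

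The sequence $(Z_t)$ is stationary and integrable, so $Q_n=\mathcal O(n)$ a.s. by the ergodic theorem.

*LRD case.* Fix $\gamma\in(1/2,\beta)$. We use Karamata's theorem, Potter's bound and the uniform convergence theorem for slowly varying functions [12, Proposition 1.5.8, Theorems 1.5.6 and 1.2.1]. They give a constant $B$ such that, for large $n$,

$$\sum_{i\le2n}|c_i|\le Bnc_n,\qquad 0<c_j\le Bc_n(n/j)^\gamma\ \ (j\ge n),\qquad c_j\ge c_n/B\ \ (n\le j\le3n). \tag{6}$$

By the first two bounds, $d_{n,k}\le Bnc_n$ for $|k|\le n$, and $d_{n,k}\le Bnc_n(n/|k|)^\gamma$ for $k<-n$. By the strong law of large numbers,

$$\Gamma=\sup_{m\ge1}\frac1m\sum_{|k|\le m}\xi_k^2<\infty\quad\text{a.s.}$$

Group the indices $k<-n$ according to $2^rn<|k|\le2^{r+1}n$. Since $2\gamma>1$,

$$Q_n\le(Bnc_n)^2\,\Gamma\Bigl(n+\sum_{r\ge0}2^{-2\gamma r}\,2^{r+1}n\Bigr)=\mathcal O(n^3c_n^2)\quad\text{a.s.}$$

Finally, $\sigma_n^2=\sigma^2\sum_k(\sum_{t=1}^nc_{t-k})^2$. Keeping only the terms with $-2n\le k<-n$ and using the third bound in equation (6), we get $\sigma_n^2\ge\sigma^2n^3c_n^2/B^2$. ∎

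This completes the proof of Theorem 1, which does not depend on the rest of the section.

*Proof of Theorem 2* (a) The function $S_n(\cdot)$ has Lipschitz constant $\mathcal O(n/b_n^2)=\mathcal O(n^3)$. Its supremum modulus on $J$ is therefore within $\mathcal O(1)$ of its maximum modulus on an equally spaced grid of $n^3$ points. The bound (4), summed over the grid, is $2n^{-2}$. As $Q_n$ does not depend on $x$, the Borel–Cantelli argument applies unchanged.

(b) Here we follow the proof of [1, Theorem 4]. Write $S_n=M_n+N_n$, where $M_n=\sum_kU_k$ and $N_n=\sum_kV_k$. The argument for (a), with $V_k=0$ and $w_n=n/b_n$, gives $\sup_J|M_n|=\mathcal O((n\log n/b_n)^{1/2})$ a.s.

By orthogonality and Lemmas 2 and 3, $\mathbb EN_n^2(x)=\mathcal O(\sigma_n^2)$ uniformly in $x$. Now $N_n(x)$ is the centred version of

$$\sum_{t=1}^n\int K(v)f_1\bigl(x-b_nv-(X_t-\eta_t)\bigr)\,dv,$$

and $N_n'(x)$ has the same form with $f_1'$ in place of $f_1$. Since $f_1'$ is bounded and Lipschitz, the proof of the third bound of Lemma 2 applies to its projections. Hence $\mathbb EN_n'(x)^2=\mathcal O(\sigma_n^2)$ uniformly in $x$. For a fixed $x_0\in J$, we have $\sup_J|N_n|\le|N_n(x_0)|+\int_J|N_n'|$, and the right-hand side has expectation $\mathcal O(\sigma_n)$. ∎

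Both examples below satisfy all the hypotheses printed in [1, Theorem 3(a)], with $x=0$.

*Example 1 (unbounded kernel).* Let the $X_t$ be i.i.d. standard normal, and let $b_n=n^{-1/2}$. Take $K(u)=\kappa\bigl||u|-1\bigr|^{-2/5}$ for $|u|\le2$, $|u|\ne1$, and $K(u)=0$ otherwise, where $\kappa$ is a normalizing constant. This kernel is symmetric and square integrable.

The intervals $I_n=(b_n,b_n+n^{-2})$, $n\ge5$, are disjoint. The events $\{X_t\in\bigcup_{n\ge t}I_n\}$, $t\ge5$, are independent and have probabilities at least $c/t$ for some $c>0$, so infinitely many occur a.s. Thus, for infinitely many $n$, some $X_t$ with $t\le n$ lies in $I_n$. For such $n$,

$$\hat f_n(0)\ge\kappa\,(n^{-3/2})^{-2/5}/(nb_n)=\kappa n^{1/10},$$

so the estimate is not even strongly consistent.

*Example 2 (unbounded $f_1''$).* Let $\varphi(y)=\int_0^ye^{s^2}ds$, and let $f_1(y)=\kappa e^{-y^2}(2+\cos\varphi(y))$, normalized to be a density. It is even and smooth, and has all moments. Its derivative is $-\kappa\sin\varphi$ plus a bounded, square integrable function, so $f_1$ is Lipschitz. Since $\varphi'\ge1$ is increasing on $[0,\infty)$, the integrals $\int_0^T\cos2\varphi$ are bounded in $T$. Hence $\int\sin^2\varphi=\infty$ and $f_1'\notin\mathcal L^2$.

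For $X_t=\eta_t-\eta_{t-1}$, Fatou's lemma gives

$$\frac{f(0)-f(u)}{u^2}=\frac12\int\Bigl(\frac{f_1(y+u)-f_1(y)}{u}\Bigr)^2dy\longrightarrow\infty\qquad(u\to0).$$

With $K$ uniform on $[-1,1]$, it follows that $(f(0)-\mathbb E\hat f_n(0))/b_n^2\to\infty$. Take $b_n=n^{-1/6}$, so that $(\log n/nb_n)^{1/2}=o(b_n^2)$. Theorem 1(a) then shows that $|\hat f_n(0)-f(0)|/b_n^2\to\infty$ a.s., and the printed rate fails.
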